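\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eps}{\varepsilon}
\newcommand{\rf}{\mathrm{ref}}

\title{\LARGE\bf Nearly Exact Memory--Bandwidth Trade-offs for Networked Control with Gaussian Process Models along Known References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller with little memory can keep its learned model in the cloud and fetch the parts that it is about to need. We determine how much bandwidth this takes when the unknown dynamics are a Gaussian process and the reference is known in advance. If $M$ bits can be carried between time steps, the least number of bits per step is the maximum of $(\gamma(I)-M)_+/|I|$ over all time windows $I$, where $\gamma(I)$ is the information gain of the model values needed in $I$. This holds for every kernel, reference and memory size, up to an additive gap per value that is doubly logarithmic in accuracy, horizon and confidence. The lower bound covers all coding schemes. The upper bound is attained by an explicit predictive code, for any known network delay, once the cloud has learned the dynamics to half the error tolerance. Computation and data-independent constants are not charged. For discrete-time plants with matched uncertainty, a small-gain condition and a sensor resolution proportional to the tracking tolerance, the same formula gives the bandwidth needed by the best controller. We evaluate it in closed form for the squared exponential kernel along a straight line.
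\end{abstract}

\section{INTRODUCTION}

Drones, underwater vehicles and wearable robots must track trajectories accurately although their dynamics are partly unknown. Gaussian process (GP) regression \cite{RW} is a natural way to learn these dynamics, because its error bounds translate into tracking guarantees \cite{LUH}. An accurate model may, however, exceed the memory of such a device.

Lederer, Zhang, Tesfazgi and Hirche \cite{source} therefore store the model in a cloud. One half of the local memory holds the data relevant for the current piece of the reference, while the other half is exchanged over the network. From this protocol they argue that bandwidth and delay limit the tracking accuracy, and that memory matters much less. They give no lower bound, which leaves open what the resources themselves permit. Later work on networked GP control analyzes computational delays and event triggers \cite{Dai}. Data-rate and rate-cost theorems concern the transmission of the state \cite{TM,KH,ACK}, and the communication needed for a learned model has been determined for linear-quadratic control \cite{HKH}. In source coding, rates are known for fields viewed along a trajectory \cite{CDV}, and trellis codes reach the rate-distortion limit as the decoder memory grows \cite{Gray}. We know of no result that gives the bandwidth needed for a general GP model at a prescribed memory size.

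This paper provides such a result for references that are known in advance. During any time window, the device has access only to its initial memory and to the packets of that window. These bits must cover the information gain of the model values used in the window. We prove that this necessary condition is also sufficient, with the same memory and the same accuracy, after adding a doubly logarithmic number of bits per value to the bandwidth. No stationarity, smoothness or periodicity is needed. Because of the additive gap, the result is informative at high accuracy. There it is essential to lose no constant factor in memory, since halving the memory can raise the required bandwidth by an unbounded factor. For a class of discrete-time plants with quantized sensors, the result extends to the tracking error of arbitrary controllers.

The difficulty is that a GP model does not consist of separate pages that can be kept or evicted, as in caching and prefetching \cite{Belady,Cao}. The device should retain only what past values reveal about future ones, and for general sources this cannot be stored in the corresponding number of bits \cite{GK}. For group codes it can, by the minimal state spaces of Forney and Trott \cite{FT}, which guided our construction. We combine predictive coding \cite{JN} with the band extension of a covariance matrix \cite{DG}, and choose the predictors by a pooling argument familiar from isotonic regression \cite{BBBB}.

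Section~\ref{sec:prob} defines the resource model. Section~\ref{sec:main} states the trade-off and constructs the code, and Section~\ref{sec:track} treats the closed loop. Section~\ref{sec:eval} evaluates the trade-off for the squared exponential kernel, and Section~\ref{sec:conc} concludes.

\section{PROBLEM DESCRIPTION}\label{sec:prob}

A device tracks a known reference $\bm x_t^\rf\in\mathbb R^d$ during time slots $t=1,\dots,n$, and needs a model of an unknown function $\bm f$ near this reference.\footnote{Notation: $\log$ has base $2$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces, $(x)_+=\max\{x,0\}$, $\lfloor\cdot\rceil$ rounds each entry to a nearest integer, and $\preceq$ is the semidefinite order.}

\begin{assumption}\label{ass:gp}
In slot $t$ the device needs a vector $\bm F_t\in\mathbb R^q$. The vectors $\bm F_1,\dots,\bm F_n$ are jointly Gaussian with zero mean and known covariance, and each entry has variance at most $\sigma_f^2$.
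\end{assumption}

The main example is $\bm F_t=\bm f(\bm x_t^\rf)$ for a GP $\bm f$ with an arbitrary kernel. The assumption also admits derivatives, coefficients of local models, and values at several points of a tube around the reference.

The device carries a memory word $m_t\in\{0,1\}^M$ from slot to slot and receives a packet $p_t\in\{0,1\}^B$ in each slot. A \emph{scheme} consists of fixed maps
\begin{align}\label{eq:scheme}
(m_t,\hat{\bm F}_t)=\Phi_t(m_{t-1},p_t)
\end{align}
and a rule by which the cloud chooses $m_0$ and the packets. The maps may depend on the kernel and the reference. Neither their description nor the workspace for evaluating them is counted in $M$. For a tolerance $\eps>0$ and $\delta\in(0,\frac12]$, we require
\begin{align}\label{eq:goal}
P\big(\|\hat{\bm F}_t-\bm F_t\|_\infty\le\eps\ \text{ for all }t\le n\big)\ge1-\delta.
\end{align}
The network may have any known delay, and transmission may start before the task does. In the lower bounds, the cloud may know $\bm f$ exactly and observe the device without delay. The upper bounds need only the following.

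\begin{assumption}\label{ass:cloud}
When the cloud encodes slot $t$, it has an estimate with $\|\tilde{\bm F}_t-\bm F_t\|_\infty\le\eps/2$.
\end{assumption}

Any learning method may supply these estimates, for instance a tree of local GPs \cite{LoG}. It may use closed-loop data and keep updating its model during the task. If its error bound holds only with high probability, that failure probability adds to $\delta$. In contrast to \cite{source}, we thus count bits instead of data pairs and let the cloud do the learning. The problem is to find the least $B$ for which \eqref{eq:goal} can be met with memory $M$.

\section{NEAR-OPTIMAL TRANSMISSION OF GAUSSIAN PROCESS MODELS}\label{sec:main}

We state the trade-off in Section~\ref{sec:law}. The code that attains it predicts each value from a window of earlier ones. We choose the windows in Section~\ref{sec:alloc}, bound the information held by the predictors in Section~\ref{sec:state}, and assemble the scheme in Section~\ref{sec:code}.

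\subsection{Information Gain and Optimal Bandwidth}\label{sec:law}

Let $\bm K_{s,t}$ be the covariance matrix of $(\bm F_{s+1},\dots,\bm F_t)$. The information gain \cite{SKKS} of this window at noise level $\eps$ is
\begin{align}
\gamma_\eps(s,t)=\tfrac12\log\det(\bm I+\eps^{-2}\bm K_{s,t}),
\end{align}
with $\gamma_\eps(t,t)=0$. Define
\begin{align}\label{eq:R}
R_\eps(M)&=\max_{0\le s<t\le n}\frac{(\gamma_\eps(s,t)-M)_+}{t-s},\\
L&=4+\log(1+\sigma_f/\eps)+\log(n/\delta).
\end{align}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:gp} hold and let $M\ge0$ be an integer.
\begin{enumerate}
\item[(a)] Every scheme that satisfies \eqref{eq:goal} has
\begin{align}B\ge R_\eps(M)-2q.\end{align}
\item[(b)] Under Assumption~\ref{ass:cloud}, some scheme with memory $M$ satisfies \eqref{eq:goal} and has
\begin{align}\label{eq:upper}B\le R_\eps(M)+q(4\log L+23).\end{align}
Its packet $p_t$ depends only on the estimates $\tilde{\bm F}_i$ with $i\le t+2M/q$.
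\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The ratio of the optimal bandwidth to $R_\eps(M)$ therefore tends to one whenever $R_\eps(M)/(q\log L)\to\infty$, uniformly over kernels, references and memory sizes. For comparison, sending every value separately takes about $q\log(\sigma_f/\eps)$ bits per slot. We have not optimized the constants.

The code in (b) needs no requests from the device, so a delay is absorbed by sending earlier. Delay makes the estimates older, but it costs neither memory nor bandwidth while Assumption~\ref{ass:cloud} holds. Memory has a definite value: on each linear piece of \eqref{eq:R} with $R_\eps(M)>0$, one more bit lowers $R_\eps(M)$ by the reciprocal length of the maximizing window. The conclusions on delay and memory in \cite{source} thus describe the protocol used there, and do not carry over to optimal schemes in our model.

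Part (a) follows from a counting bound.

\begin{lemma}\label{lem:count}
Suppose that, with probability at least $\frac12$, the vector $(\bm F_{s+1},\dots,\bm F_t)$ is within $\eps$ in the maximum norm of a fixed set of at most $2^H$ points, where $s<t$. Then $\gamma_\eps(s,t)\le H+2q(t-s)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

\begin{remark}
Comparing eigenvalues gives, for $c\ge1$,
\begin{align}\label{eq:scale}
R_{\eps/c}(M)\le R_\eps(M)+q\log c.
\end{align}
This extends Theorem~\ref{th:main} to whole tubes. Let $\bm F_t$ list the values of $\bm f$ at nodes of a tube segment, from which an interpolation rule with Lebesgue constant $C\ge1$ recovers $\bm f$ within $\eps/2$. Accuracy $\eps$ on the segment implies accuracy $\eps$ at the nodes, and it follows from accuracy $\eps/(2C)$ there. Applying (b) at the latter accuracy adds at most $q\log(2C)$ to $R_\eps(M)$ and $\log(2C)$ to $L$.
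\end{remark}

\begin{remark}
The analogue of (b) fails for general sources, as the point--line example of \cite{Muchnik} shows. Consider the random walk that starts at a uniform point of a projective plane of order $Q$ and alternates between incident points and lines. A window of length $T$ takes at most $(Q+1)^{T+1}$ values, so counting permits $M=B=\lceil\log(Q+1)\rceil$. A memory word $m_1$ that accompanies $a$ different points leads to at most $2^B$ lines. Since two points share only one line, it covers at most $a2^{B/2}+2^B$ incidences. The numbers $a$ sum to at most $2^{M+B}$, and half of the more than $Q^3$ incidences must be covered. Hence $M+\frac32B\ge3\log Q-2$, which forces $B\ge\frac65\log Q-1$ when $M=B$.
\end{remark}

\subsection{Allocation of Prediction Windows}\label{sec:alloc}

In the rest of this section we rescale to $\eps=1$ and write $\gamma=\gamma_1$. To vary the amount of past information continuously, we introduce the auxiliary process
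\begin{align}
\bm Y(s)=\int_0^s\bm F_{\lceil s'\rceil}\,\mathrm ds'+\bm N(s),\qquad s\in[0,n],
\end{align}
where $\bm N$ is an independent standard Brownian motion in $\mathbb R^q$. It serves only to define the code. Let $\bm Y_i=\bm Y(i)-\bm Y(i-1)$, and let $\mathcal Y(s,s')$ denote the increments of $\bm Y$ inside $[s,s']$, an empty collection if $s\ge s'$. For real $s\in[0,i-1]$, put
\begin{align}
g_i(s)=\tfrac12\log\det\Cov\big(\bm Y_i\mid\mathcal Y(s,i-1)\big).
\end{align}
This is the nominal cost of sending slot $i$ when it is predicted from the past after time $s$.

The conditioning amounts to observing each $\bm F_j$ with noise precision equal to the length of $[j-1,j]\cap[s,i-1]$. Hence $g_i$ is nonnegative, continuous and nondecreasing. We extend it to $[0,i)$ with the same properties and with $g_i(s)\to\infty$ as $s\uparrow i$. The extension represents unused bandwidth. For integers $t\le v$, taking Schur complements gives
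\begin{align}\label{eq:chain}
\sum_{i=t+1}^vg_i(t)=\gamma(t,v).
\end{align}

\begin{lemma}\label{lem:alloc}
Suppose that $\gamma(0,v)\le B'v$ for all $v\le n$. There are window starts $0\le a_1\le\dots\le a_n$ with $a_i<i$ and the following property. Put $r_i=g_i(a_i)$, $v(0)=0$, $v(t)=\max\{i:a_i<t\}$ for $t\ge1$, and $w_t=v(t)-t\ge0$. Then
\begin{align}
Q_t=\sum_{i=1}^t(B'-r_i),\qquad E_t=\sum_{i=t+1}^{v(t)}\big(g_i(t)-r_i\big)
\end{align}
are nonnegative for all $t$, $Q_{v(t)}=0$, and
\begin{align}\label{eq:balance}
Q_t+E_t=\gamma(t,v(t))-B'w_t.
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:alloc}.\end{proof}

On a link of rate $B'$, the quantity $Q_t$ counts the bits received but not yet used. The quantity $E_t$ counts the future bits saved by remembering the past. By \eqref{eq:balance}, their sum equals the counting bound for a single window. It remains to realize the saving $E_t$ with about $E_t$ bits of memory.

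\subsection{Size of the Predictor State}\label{sec:state}

Let $\bm\Sigma_i=\Cov(\bm Y_i\mid\mathcal Y(a_i,i-1))\succeq\bm I$. The normalized prediction error
\begin{align}\label{eq:xi}
\bm\xi_i=\bm\Sigma_i^{-1/2}\big(\bm Y_i-\mathbb E[\bm Y_i\mid\mathcal Y(a_i,i-1)]\big)
\end{align}
has the form $\int_0^i\bm\Psi_i\,\mathrm d\bm Y$ for a deterministic matrix-valued step function $\bm\Psi_i$. Define the filter coefficients $\bm H_{i,j}=\int_{j-1}^j\bm\Psi_i(s)\,\mathrm ds$.

Storing the past values themselves can cost far more than $E_t$ bits. We store their contributions to the predictions that are still pending,
\begin{align}
\bm z_t=\Big(\sum_{j\le t}\bm H_{i,j}\bm F_j\Big)_{t<i\le v(t)}\in\mathbb R^{qw_t},
\end{align}
and write $\bm Z_t=\Cov(\bm z_t)$.

\begin{lemma}\label{lem:state}
We have $\bm H_{i,i}=\bm\Sigma_i^{-1/2}$ and $\frac12\log\det\bm\Sigma_i\le r_i$, and $\bm H_{i,j}=\bm0$ unless $j\le i\le v(j)$. Moreover,
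\begin{align}
\Cov\Big(\sum_j\bm H_{i,j}\bm F_j\Big)+\sum_j\bm H_{i,j}\bm H_{i,j}^T&\preceq\bm I,\label{eq:row}\\
\tfrac12\log\det(\bm I+\bm Z_t)&\le E_t.\label{eq:det}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:state}.\end{proof}

By \eqref{eq:det}, the pending predictions can be stored jointly, to unit precision, in about $E_t$ bits. Unit precision suffices because the errors \eqref{eq:xi} are normalized. Inequality \eqref{eq:row} makes the filter insensitive to rounding and to learning errors.

\subsection{Transmission Scheme}\label{sec:code}

The scheme delivers the integer vectors $\bm y_t=\lfloor\tilde{\bm F}_t\rceil$. Cloud and device both maintain the integer accumulators
\begin{align}
\hat{\bm z}_{t,i}=\sum_{j\le t}\lfloor\bm H_{i,j}\bm y_j\rceil,\qquad i>t,
\end{align}
which vanish for $i>v(t)$. Put
\begin{align}\label{eq:beta}
\beta=M/q+2+\sqrt{2\ln(2n/\delta)},
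\end{align}
and define the finite sets
\begin{align*}
\mathbb C_t&=\{\bm y\in\mathbb Z^q:\|\bm\Sigma_t^{-1/2}\bm y+\hat{\bm z}_{t-1,t}\|\le\beta\sqrt q\},\\
\mathbb S_t&=\{\bm z\in\mathbb Z^{qw_t}:\|(\bm I+\bm Z_t)^{-1/2}\bm z\|\le\beta\sqrt{qw_t}\}.
\end{align*}
The cloud concatenates the indices of $\bm y_t$ in $\mathbb C_t$, padded to predetermined lengths, and cuts this stream into packets. In slot $t$ the device does the following.
\begin{enumerate}
\item It appends $p_t$ to a queue, removes the next index from the queue, and outputs $\hat{\bm F}_t=\bm y_t$.
\item It adds $\lfloor\bm H_{i,t}\bm y_t\rceil$ to accumulator $i$ for $t<i\le v(t)$.
\item It stores the queue and the index of $(\hat{\bm z}_{t,i})_{t<i\le v(t)}$ in $\mathbb S_t$.
\end{enumerate}
If a vector lies outside its set, an arbitrary index is used.

\begin{lemma}\label{lem:code}
Let Assumptions~\ref{ass:gp} and~\ref{ass:cloud} hold, and let the real numbers $M,R\ge0$ satisfy $\gamma(s,t)\le M+R(t-s)$ for all integers $s\le t$. For a suitable $B'$ and initialization, this scheme meets \eqref{eq:goal} with at most $M$ bits of memory and
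\begin{align}
B\le R+2q\log(7\beta)+5.
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:code}.\end{proof}

This gap still grows with $\log M$. Applying the lemma to blocks of slots removes that dependence and yields Theorem~\ref{th:main}(b).

\section{BANDWIDTH FOR A PRESCRIBED TRACKING ERROR}\label{sec:track}

A controller need not reconstruct a model, and it can also learn from its own sensor. We now show that this changes little when the sensor resolution is comparable to the tracking tolerance $\vartheta$. Consider the plant
\begin{align}\label{eq:plant}
\bm x_{t+1}=\bm A\bm x_t+\bm G\big(\bm f(\bm x_t)+\bm u_t\big),
\end{align}
where $\bm G\in\mathbb R^{d\times q}$ has a left inverse $\bm G^+$. An example is the Euler discretization of the canonical form in \cite{source} with unit input gain. The reference obeys $\bm x^\rf_{t+1}=\bm A\bm x_t^\rf+\bm G\bm u_t^\rf$. We put $\bm F_t=\bm f(\bm x_t^\rf)$ and $\bm e_t=\bm x_t-\bm x_t^\rf$, and assume $\bm e_1=\bm0$.

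A sensor of resolution $\rho$ reports $\bar{\bm e}_t=\rho\lfloor\bm e_t/\rho\rceil$. A \emph{controller} consists of arbitrary fixed maps $(m_t,\bm u_t)=\Phi_t(m_{t-1},p_t,\bar{\bm e}_t)$ and a rule for the cloud. It \emph{succeeds} if $\|\bm e_t\|_\infty\le\vartheta$ for all $t\le n+1$.

\begin{assumption}\label{ass:plant}
With probability at least $1-\delta$, we have $\|\bm f(\bm x)-\bm F_t\|_\infty\le L_f\vartheta$ for all $t\le n$ and all $\bm x$ with $\|\bm x-\bm x_t^\rf\|_\infty\le\vartheta$. For some gain $\bm K_c$, the sum $\alpha=\sum_{i\ge0}\|(\bm A+\bm G\bm K_c)^i\bm G\|_\infty$ is finite and satisfies $\alpha L_f\le\frac12$ and $2\alpha\|\bm K_c\|_\infty\rho\le\vartheta$.
\end{assumption}

The first condition follows from a probabilistic Lipschitz bound, which is available for smooth kernels \cite{LUH}. The small-gain condition plays the role of the gain condition in \cite[Theorem~3]{source}.

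\begin{theorem}\label{th:track}
Let Assumptions~\ref{ass:gp} and~\ref{ass:plant} hold with $\delta\le\frac16$. Put $\eps=\vartheta/(4\alpha)$ and $\alpha'=L_f+\|\bm G^+\|_\infty+\|\bm G^+\bm A\|_\infty$. Every controller with memory $M$ that succeeds with probability at least $1-2\delta$ has
\begin{align}\label{eq:tracklow}
B\ge R_\eps(M)-q\log(16\alpha\alpha')-d\log(2+2\vartheta/\rho).
\end{align}
Under Assumption~\ref{ass:cloud}, such a controller exists with the bandwidth \eqref{eq:upper}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

If the plant constants and $\vartheta/\rho$ are fixed, the two corrections in \eqref{eq:tracklow} are constants. The bandwidth needed for tracking error $\vartheta$ is then $R_\eps(M)+O(\log L)$, and linear feedback with a transmitted feedforward term attains it. For a much finer sensor, the last term bounds what local measurements can replace.

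\section{EVALUATION FOR THE SQUARED EXPONENTIAL KERNEL}\label{sec:eval}

We evaluate \eqref{eq:R} analytically for the kernel used in \cite{source}. Let $q=1$, and let the reference move along a straight line by $h>0$ length scales per slot, so that $\Cov(F_s,F_t)=\sigma_f^2e^{-h^2(t-s)^2/2}$. Put
\begin{align}
\ell=\log(\sigma_f/\eps),\qquad c_j=-\tfrac12\log(1-e^{-jh^2}).
\end{align}
Let $J$ be the largest integer in $[0,n-1]$ with $\sum_{j=1}^Jjc_j\le M$, and define
\begin{align}
S(M)=\sum_{j=1}^Jc_j+\frac{M-\sum_{j=1}^Jjc_j}{J+1}.
\end{align}

\begin{theorem}\label{th:se}
In this setting, with $\kappa=\min\{J+1,3/h^2\}$,
\begin{align*}
\ell-S(M)\le R_\eps(M)\le\max\{\ell-S(M),\kappa\}+\tfrac12.
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:se}.\end{proof}

Thus the correlation at lag $j$ saves $c_j$ bits per slot and costs $jc_j$ bits of memory, and short lags are exploited first. Neither number depends on $\eps$, whereas storing $J$ past values takes about $J\ell$ bits.

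For fast sampling, let $h\to0$ with $M/\log(1/h)\to\infty$, $\log M=o(\log(1/h))$ and $n>M$. Then $c_j\sim\log(1/h)$ uniformly for $j\le M$. Hence $J\sim\sqrt{2M/\log(1/h)}$, $S(M)\sim\sqrt{2M\log(1/h)}$ and $\kappa=o(S(M))$. If also $\log L=o(S(M))$, Theorems~\ref{th:main} and~\ref{th:se} show that the optimal bandwidth is
\begin{align}\label{eq:sqrt}
\Big(\log\frac{\sigma_f}{\eps}-\sqrt{2M\log(1/h)}\Big)_++o(S(M)).
\end{align}
Memory therefore enters the exponent of the achievable error. For $\ell=\sqrt{2M\log(1/h)}$, a bandwidth of $o(\ell)$ suffices. With half the memory, every scheme needs at least $(1-2^{-1/2}-o(1))\ell$ bits per slot.

\section{CONCLUSION}\label{sec:conc}

For a known reference, the information gain of time windows determines the memory--bandwidth trade-off of a GP model, up to a doubly logarithmic number of bits per value. A code that stores pending predictions attains it once the cloud's model is accurate. Under Assumption~\ref{ass:plant}, and with a sensor resolution proportional to the tolerance, the same formula governs closed-loop tracking. We have not treated references revealed online, the initial learning phase, or the computational cost of decoding. Whether the gap can be reduced to a constant number of bits per value remains open.

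\appendix

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Let $\bm F$ be the stacked vector, of dimension $p=q(t-s)$. For every fixed $\bm c$, Markov's inequality and a Gaussian integral give
\begin{align*}
P(\|\bm F-\bm c\|_\infty\le\eps)&\le e^{p/2}\,\mathbb E\,e^{-\|\bm F-\bm c\|^2/(2\eps^2)}\\
&\le e^{p/2}\det(\bm I+\eps^{-2}\bm K_{s,t})^{-1/2}.
\end{align*}
A union bound yields $\frac12\le2^He^{p/2}2^{-\gamma_\eps(s,t)}$. The claim follows from $1+\frac p2\log e\le2p$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:alloc}}\label{app:alloc}
We assign the window starts in consecutive groups. Suppose that they are fixed up to $v<n$, that $Q_v=0$, and that
\begin{align}\label{eq:inv}
\sum_{i=v+1}^{v'}\big(g_i(a_v)-B'\big)\le0\quad\text{for all }v'>v.
\end{align}
For $v=0$ and $a_0=0$, this holds by \eqref{eq:chain} and the hypothesis. The function
\begin{align*}
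\phi(s)=\max_{v<v'\le n}\ \sum_{i=v+1}^{v'}\big(g_i(s)-B'\big)
\end{align*}
is continuous on $[a_v,v+1)$. It is nonpositive at $a_v$ and tends to infinity as $s\uparrow v+1$, so it has a zero $a$. Let $v'$ be a maximizer at $a$, and put $a_i=a$ for $v<i\le v'$.

All partial sums in $\phi(a)$ are nonpositive, and the one ending at $v'$ is zero. Hence $Q_i\ge0$ within the group and $Q_{v'}=0$. Subtracting the zero partial sum from the longer ones gives \eqref{eq:inv} at $v'$. The construction therefore continues until it reaches $n$.

For $t\ge1$, we have $v(t)\ge t$ because $a_t<t$. Either $v(t)=n$ or $a_{v(t)}<t\le a_{v(t)+1}$. In both cases $v(t)$ ends a group, so $Q_{v(t)}=0$ and $Q_t=\sum_{i=t+1}^{v(t)}(r_i-B')$. Adding $E_t$ and using \eqref{eq:chain} proves \eqref{eq:balance}. Each term of $E_t$ is nonnegative, since $a_i<t$ and $g_i$ is nondecreasing. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:state}}\label{app:state}
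Put $a_i'=\min\{a_i,i-1\}$, which is nondecreasing in $i$. Then $\frac12\log\det\bm\Sigma_i=g_i(a_i')\le r_i$, with equality if $a_i\le i-1$. The function $\bm\Psi_i$ vanishes outside $(a_i',i]$ and equals $\bm\Sigma_i^{-1/2}$ on $(i-1,i]$. Thus $\bm H_{i,j}\ne\bm0$ requires $a_i<j\le i$, that is, $j\le i\le v(j)$. The total increment over the observed part of slot $j$ is a sufficient statistic for $\bm F_j$. Hence $\bm\Psi_i=\bm H_{i,j}$ on every slot $j$ contained in $(a_i',i]$.

The two terms of $\bm\xi_i=\sum_j\bm H_{i,j}\bm F_j+\int\bm\Psi_i\,\mathrm d\bm N$ are independent, and $\Cov(\bm\xi_i)=\bm I$. By Jensen's inequality on each slot, the second term has covariance $\int\bm\Psi_i\bm\Psi_i^T\mathrm ds\succeq\sum_j\bm H_{i,j}\bm H_{i,j}^T$. This proves \eqref{eq:row}.

For \eqref{eq:det}, fix $t$ with $v=v(t)>t$, since otherwise both sides are zero. Let $\bm\xi$ and $\bm Y_+$ stack $\bm\xi_i$ and $\bm Y_i$ for $t<i\le v$. For these indices $a_i<t\le i-1$, so
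\begin{align}\label{eq:split}
\bm\xi=\bm\zeta+\bm T\bm Y_+,\qquad\bm\zeta=\Big(\int_0^t\bm\Psi_i\,\mathrm d\bm Y\Big)_{t<i\le v}.
\end{align}
Here $\bm T=(\bm H_{i,j})_{t<i,j\le v}$ is block lower triangular, and $\log\det\bm T=-\sum_{i=t+1}^vr_i$.

The $\bm\xi_i$ need not be independent under the true law $P$, so we pass to a law under which they are. Cut $[0,n]$ at all integers and all $a_i$, and consider the finitely many increments of $\bm Y$ over the pieces. Define a law $P'$ by generating them slot by slot. The increments in slot $i$ are drawn from their conditional $P$-law given the increments in $(a_i',i-1]$. This law has two properties.

First, $P'$ and $P$ agree on the increments in $(a_i',i]$ for every $i$. This follows by induction from $(a_i',i-1]\subset(a_{i-1}',i-1]$. The vector $\bm\zeta$ depends only on $(a_{t+1}',t]$, and $\bm Y_+$ depends only on $(t,v]\subset(a_v',v]$. Each of them therefore has the same covariance under both laws.

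Second, under $P'$ each $\bm\xi_i$ is standard normal and independent of all increments before slot $i$. Thus $\bm\xi$ has covariance $\bm I$ and is independent of $\bm\zeta$. Taking covariances in $\bm T\bm Y_+=\bm\xi-\bm\zeta$ under $P'$ gives
\begin{align*}
\bm T(\bm I+\bm K_{t,v})\bm T^T=\bm I+\Cov(\bm\zeta).
\end{align*}
Consequently, by \eqref{eq:chain},
\begin{align*}
\tfrac12\log\det(\bm I+\Cov(\bm\zeta))=\gamma(t,v)-\sum_{i=t+1}^vr_i=E_t.
\end{align*}
Under $P$, the vector $\bm\zeta$ is the sum of $\bm z_t$ and independent noise. Hence $\bm Z_t\preceq\Cov(\bm\zeta)$, which proves \eqref{eq:det}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
Put $\Lambda=\log(7\beta)$, $W=M/q$ and
\begin{align*}
B'=\lceil R+q\Lambda\rceil+2,\qquad B=B'+\lceil q\Lambda\rceil+1.
\end{align*}
Then $B\le R+2q\Lambda+5$.

\emph{Initialization.} Prepend $\lceil M/B'\rceil$ artificial slots with $\bm F_t=\tilde{\bm F}_t=\bm0$, keeping the original $n$ in \eqref{eq:beta}. The hypothesis on $\gamma$ remains true, and now $\gamma(0,v)\le B'v$ for all $v$. We apply Lemmas~\ref{lem:alloc} and~\ref{lem:state} to the extended sequence. The memory content after the artificial slots serves as $m_0$. By \eqref{eq:balance},
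\begin{align}\label{eq:slack}
0\le Q_t+E_t\le M-(q\Lambda+2)w_t,
\end{align}
and in particular $w_t\le W$.

\emph{Sizes of the sets.} Let $\bm S\succeq\bm I$ be a $p\times p$ matrix, and consider the integer points with $\|\bm S^{-1/2}(\bm y-\bm c)\|\le\beta\sqrt p$. The unit cubes centered at them lie in the concentric ellipsoid of radius $(\beta+\frac12)\sqrt p$. A Euclidean ball of radius $\sqrt p$ has volume at most $(2\pi e)^{p/2}$, so there are at most $(7\beta)^p\sqrt{\det\bm S}$ such points. With Lemma~\ref{lem:state}, this gives
\begin{align*}
\log|\mathbb C_t|\le r_t+q\Lambda,\qquad\log|\mathbb S_t|\le E_t+qw_t\Lambda.
\end{align*}

\emph{Bandwidth.} Give the index of $\bm y_t$ the length $b_t=B+\lceil Q_{t-1}\rceil-\lceil Q_t\rceil$. This suffices, because
\begin{align*}
b_t>B-(B'-r_t)-1\ge r_t+q\Lambda.
\end{align*}
After slot $t$, the queue holds $Bt-\sum_{i\le t}b_i=\lceil Q_t\rceil\ge0$ bits, so every index arrives in time. Since $Q_{v(t)}=0$, packet $t$ involves only estimates for slots up to $v(t)\le t+W$.

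\emph{Memory.} If $w_t=0$, then $Q_t=0$ and nothing is stored. Otherwise the queue and the index in $\mathbb S_t$ take at most $Q_t+E_t+qw_t\Lambda+2$ bits, which is at most $M$ by \eqref{eq:slack}.

\emph{Correctness.} A centered Gaussian vector in $\mathbb R^p$ with covariance at most $\bm I$ has norm above $\sqrt p+\eta$ with probability at most $e^{-\eta^2/2}$. Take $\eta=\sqrt{2\ln(2n/\delta)}$. By \eqref{eq:row} and a union bound over the $n$ real slots, with probability at least $1-\delta$ we have, for all $t$,
\begin{align}\label{eq:good}
\begin{split}
\Big\|\sum_j\bm H_{t,j}\bm F_j\Big\|&\le(1+\eta)\sqrt q,\\
\|(\bm I+\bm Z_t)^{-1/2}\bm z_t\|&\le(1+\eta)\sqrt{qw_t}.
\end{split}
\end{align}
In the artificial slots, both left sides vanish.

Assumption~\ref{ass:cloud} gives $\|\bm y_j-\bm F_j\|_\infty\le1$, and $\bm H_{i,j}=\bm0$ unless $0\le i-j\le W$. By \eqref{eq:row}, every partial sum of $\sum_j\bm H_{i,j}(\bm y_j-\bm F_j)$ thus has norm at most $\sqrt{q(W+1)}$. The roundings in one accumulator add at most $W\sqrt q/2$. Together these errors are at most $(W+1)\sqrt q$ for each $i$. Since $\beta=W+2+\eta$, the bounds \eqref{eq:good} imply that $\bm y_t\in\mathbb C_t$ and that the accumulators lie in $\mathbb S_t$, for all $t$. By induction on $t$, the device decodes every $\bm y_t$ exactly, which proves \eqref{eq:goal}. The event \eqref{eq:good} does not involve the estimates, so they may depend on $\bm f$ and on the past in any way. \hfill$\blacksquare$

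\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
(a) By \eqref{eq:scheme}, the outputs in slots $s+1,\dots,t$ are a fixed function of $(m_s,p_{s+1},\dots,p_t)$. Lemma~\ref{lem:count} with $H=M+B(t-s)$ gives $\gamma_\eps(s,t)\le M+(B+2q)(t-s)$. Hence $R_\eps(M)\le B+2q$.

(b) Write $R=R_\eps(M)$ and $\Delta=\lfloor M/(16qL^2)\rfloor$. Note that $L\ge5$ and $2+\sqrt{2\ln(2n/\delta)}\le L^2$. If $\Delta=0$, then $\beta\le33L^2$, so $\log(7\beta)\le8+2\log L$, and Lemma~\ref{lem:code} proves the claim.

Let $\Delta\ge1$. Hadamard's inequality gives $\gamma_\eps(s,t)\le qL(t-s)$, and so $R\le qL$. We combine this bound, with weight $1/L$, and the bound $\gamma_\eps(s,t)\le M+R(t-s)$, with weight $1-1/L$. This yields
\begin{align*}
\gamma_\eps(s,t)\le(1-1/L)M+(R+q)(t-s).
\end{align*}
Merge the slots into blocks of length $\Delta$, padding the last block with zeros. Apply Lemma~\ref{lem:code} to the blocks, with dimension $\Delta q$, memory $(1-1/L)M$ and rate $\Delta(R+q)$. Since $M/(\Delta q)\le32L^2$, we again have $\beta\le33L^2$. Each block packet can thus be split into $\Delta$ packets of length
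\begin{align*}
B\le R+q+2q(8+2\log L)+6,
\end{align*}
which implies \eqref{eq:upper}.

During a block, the device holds the previous memory word of the block scheme and the current block packet, and it collects the next block packet. In each slot, it evaluates the block decoder and outputs the relevant part. In the last slot of the block, it updates the memory word and discards the used packet. The first block packet is part of $m_0$. The two packet buffers take
\begin{align*}
2\Delta B\le2\Delta q(L+4\log L+23)\le16\Delta qL\le M/L
\end{align*}
bits, where we used $L\ge5$. The total memory is therefore at most $M$. A packet depends on estimates at most $2\Delta+M/q\le2M/q$ slots ahead. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:track}}\label{app:track}
With probability at least $1-3\delta\ge\frac12$, the controller succeeds and the event in Assumption~\ref{ass:plant} occurs. By \eqref{eq:plant},
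\begin{align*}
\bm f(\bm x_t)+\bm u_t-\bm u_t^\rf=\bm G^+(\bm e_{t+1}-\bm A\bm e_t),
\end{align*}
so in this case $\|\bm F_t-(\bm u_t^\rf-\bm u_t)\|_\infty\le\alpha'\vartheta$ for all $t$. Moreover, each sensor reading then lies in a fixed set of at most $(2+2\vartheta/\rho)^d$ points. The inputs during a window are a fixed function of the memory at its start, its packets and its readings. Lemma~\ref{lem:count} at accuracy $\alpha'\vartheta$ therefore gives
\begin{align*}
R_{\alpha'\vartheta}(M)\le B+d\log(2+2\vartheta/\rho)+2q.
\end{align*}
We have $\alpha'\vartheta/\eps=4\alpha\alpha'\ge4\|\bm G\|_\infty\|\bm G^+\|_\infty\ge1$, so \eqref{eq:scale} proves \eqref{eq:tracklow}.

For the upper bound, use Theorem~\ref{th:main}(b) and $\bm u_t=\bm u_t^\rf-\hat{\bm F}_t+\bm K_c\bar{\bm e}_t$. Then $\bm e_{t+1}=(\bm A+\bm G\bm K_c)\bm e_t+\bm G\bm\omega_t$, where
\begin{align*}
\bm\omega_t=\bm f(\bm x_t)-\hat{\bm F}_t+\bm K_c(\bar{\bm e}_t-\bm e_t).
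\end{align*}
The events in \eqref{eq:goal} and Assumption~\ref{ass:plant} both occur with probability at least $1-2\delta$. If they do and $\|\bm e_j\|_\infty\le\vartheta$ for all $j\le t$, then
\begin{align*}
\|\bm e_{t+1}\|_\infty\le\alpha\big(L_f\vartheta+\eps+\|\bm K_c\|_\infty\rho/2\big)\le\vartheta.
\end{align*}
Induction completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:se}}\label{app:se}
The factorization $e^{-h^2(t-s)^2/2}=e^{-h^2s^2/2}e^{h^2st}e^{-h^2t^2/2}$ reduces the kernel determinant to a Vandermonde determinant. This gives the classical formula associated with the Rogers--Szeg\H{o} polynomials \cite{Simon},
\begin{align}\label{eq:vand}
\det\bm K_{0,T}=\sigma_f^{2T}\prod_{j=1}^{T-1}(1-e^{-jh^2})^{T-j}.
\end{align}
Predicting $F_t/\eps$ from its $i$ predecessors thus leaves the variance $4^{\ell_i}$, where $\ell_i=\ell-\sum_{j=1}^ic_j$. Put $R_0=\ell-S(M)$. The definitions of $J$ and $S$ give
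\begin{align}\label{eq:sum}
\sum_{i=0}^J(\ell_i-R_0)=M,\qquad\ell_J\ge R_0,
\end{align}
and $\ell_{J+1}<R_0$ if $J<n-1$. Since $\gamma_\eps(0,J+1)\ge\sum_{i=0}^J\ell_i$, the lower bound follows.

Let $4^{B_i}$ be the variance left when $F_t/\eps$ plus unit white noise is predicted from its $i$ noisy predecessors. Then $B_i$ is nonincreasing, and $\gamma_\eps(s,s+T)=\sum_{i=0}^{T-1}B_i$. By \eqref{eq:vand}, the reflection coefficients of the noise-free sequence have moduli $e^{-jh^2/2}$. For $i\le J+1$, the Levinson recursion \cite{Simon} therefore bounds the sum of the absolute coefficients of its prediction error filter of order $i$ by
\begin{align*}
\prod_{j=1}^i(1+e^{-jh^2/2})\le\min\{2^i,e^{2/h^2}\}\le2^\kappa.
\end{align*}
Applying this filter to the noisy sequence gives $4^{B_i}\le4^{\ell_i}+4^\kappa$. With $R'=\max\{R_0,\kappa\}+\frac12$, we obtain $B_i-R'\le\ell_i-R_0$ for $i\le J$, and $B_i\le B_{J+1}\le R'$ for $J<i<n$. By \eqref{eq:sum}, every window satisfies $\gamma_\eps(s,s+T)-R'T\le M$. Hence $R_\eps(M)\le R'$. \hfill$\blacksquare$

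\end{document}
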